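# Disjoint Ensembles, Leverage Scores and Determinantal Point Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel interpolators fitted on subsets drawn from a Determinantal Point Process (DPP) average to Kernel Ridge Regression. Independent DPP subsets overlap, whereas a divide-and-conquer ensemble uses every data point at most once. We ask how many pairwise disjoint subsets a dataset can supply if each of them must be exactly a DPP or kDPP sample. The inverse of the largest inclusion probability is an obvious upper bound. We show that it is attained up to a factor $1-o(1)$ once it exceeds a polylogarithmic threshold, and that some threshold is necessary. Uniformly random partitions do not achieve this in general. The number of samples they can host is governed by a log-determinant instead of the effective dimension.

## 1 Introduction

Determinantal sampling regularizes kernel methods. The expected interpolator on a DPP subset is the Kernel Ridge Regression (KRR) estimator of the whole dataset [FSS20, MDK20]. Schreurs, Fanuel and Suykens [SFS20] derived the corresponding formula for subsets of fixed size and proposed to average several such interpolators. Their formula was recently used to calibrate a single subset to a prescribed ridge penalty [Rhe26].

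The ensembles of [SFS20] are motivated by divide-and-conquer methods, which split the data into disjoint blocks [ZDW13, PDK22]. With disjoint blocks, the members see independent label noise and a corrupted label affects only one of them. Independent DPP samples lose both properties. At the same time, the experiments of [SFS20] stabilize before the total size of the subsets reaches the size of the dataset. This suggests a question: *can the data actually be divided into DPP samples, and into how many?*

**Ridgeless ensembles.** Let $K\succ0$ be the $n\times n$ Gram matrix of a kernel with reproducing kernel Hilbert space $\mathcal H$, and let $\lambda_1\ge\dots\ge\lambda_n$ be its eigenvalues. For $\mathcal C\subseteq[n]$, let $f^\star_{\mathcal C}$ be the minimum norm interpolator of the labels $(y_i)_{i\in\mathcal C}$. An ensemble predicts with $\bar f=\frac1m\sum_{j=1}^m f^\star_{\mathcal C_j}$. Its expectation depends only on the law of each $\mathcal C_j$, so the subsets can be coupled freely.

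**Determinantal Point Processes.** Throughout, $\mu$ is either $DPP(K/\alpha)$ with $\alpha>0$, or $kDPP(K)$ with $k\ge1$. The first gives $\mathcal C$ a probability proportional to $\det(K_{\mathcal{CC}}/\alpha)$. The second is the first conditioned on $|\mathcal C|=k$. We write
$$\ell_i=\mu(i\in\mathcal C),\qquad \ell=\max_i\ell_i .$$
For the DPP, $\ell_i=[K(K+\alpha\mathbb I)^{-1}]_{ii}$ is the ridge leverage score, and $d_{\rm eff}=\sum_i\ell_i$ is the effective dimension. Both laws are strongly Rayleigh, hence negatively associated [BBL09]. We use only the consequence
$$\mu(i\in\mathcal C\mid S\subseteq\mathcal C)\le\mu(i\in\mathcal C)\qquad\text{for } i\notin S,\tag{1}$$
whenever the conditioning event has positive probability.

**Packings.** An *$m$-packing* of $\mu$ is a random tuple $(\mathcal C_1,\dots,\mathcal C_m)$ of sets that are always pairwise disjoint and each have law $\mu$. Let $m^\star$ be the largest $m$ for which one exists. A packing uses point $i$ with probability $m\ell_i$, so
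$$m^\star\le1/\ell .\tag{2}$$

We are not aware of earlier work on $m^\star$, but some lower bounds follow from known results. Stochastic domination between DPPs [Lyo03, BBL09] gives $m^\star\ge2$ when $\alpha\ge\lambda_1$. The dominating Bernoulli process of [LGD20] gives $m^\star\ge\lfloor1+\alpha/\max_iK_{ii}\rfloor$, which does not benefit from redundancy in the data. Lyons and Steif [LS03] found the optimal dominating Bernoulli process for stationary DPPs on $\mathbb Z^d$. Proposition 1 below gives its analogue for every Gram matrix, and it still falls short of (2).

Three related problems have been studied. Lyons [Lyo03] asks about disjoint couplings of projection DPPs with orthogonal ranges, whereas our processes all have the same kernel. Matroid base packing [Edm65] gives disjoint sets without control of their laws. Survey sampling considers small overlap between two samples, including kDPP samples with diagonal $K$ [GM15].

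## 2 Main results

### 2.1 Exact packings and leverage scores

Define
$$\rho=1+\operatorname{Tr}(K)/\alpha\ \text{ for } DPP(K/\alpha),\qquad \rho=1+n^2\lambda_1/\lambda_n\ \text{ for } kDPP(K).$$

**Theorem 1 (Exact packing).** *Let $m\ge2$. If*
$$m\ell\le1-\frac{144\log(mn\rho)}{m^{1/3}},$$
*then $\mu$ has an $m$-packing.*

Together with (2), this gives
$$m^\star=\frac{1-o(1)}{\ell}\qquad\text{whenever}\qquad \ell\,\log^3(2n\rho)\to0 .$$
Nothing else is assumed about the kernel or the data.

We first construct samples that are disjoint with high probability (Theorem 2), and then remove the failure event by duality. The proofs use the invertibility of $K$ only in the kDPP case of Theorem 1. Elsewhere, $K$ may be any nonzero positive semidefinite matrix, of rank at least $k$ for a kDPP.

A single outlier with a large leverage score prevents disjointness. Any ensemble must then sometimes use point $i$ at least $\lceil m\ell_i\rceil$ times. These bounds can be nearly met for all points at once.

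**Corollary 1.** *Let $\mu=DPP(K/\alpha)$, let $m\ge 2$, and suppose that $\eta=432\,m^{-1/3}\log(mn\rho)\le1/2$. There are $m$ random sets, each with law $\mu$, such that every point $i$ always belongs to at most $c_i=\lceil m\ell_i/(1-\eta)\rceil$ of them.*

*Proof.* As in [AD20], replace point $i$ by $c_i$ clones and set $K'_{(i,a),(j,b)}=K_{ij}/\sqrt{c_ic_j}$. A sample of $DPP(K'/\alpha)$ is a sample of $\mu$ with a uniformly chosen clone of each selected point. Its inclusion probabilities are $\ell_i/c_i\le(1-\eta)/m$, and $\operatorname{Tr}K'=\operatorname{Tr}K$. There are $n'\le2mn$ clones, so $\log(mn'\rho)\le3\log(mn\rho)$. Apply Theorem 1 to $K'$. ∎

### 2.2 Sampling along the regularization path

We reveal a sample gradually. Let $\mathcal C\sim\mu$, let $E_1,\dots,E_n$ be independent standard exponential variables, and put $S_t=\{i\in\mathcal C:E_i\le t\}$. Let $\mu_t=DPP(K/(\alpha e^t))$ for a DPP, and $\mu_t=\mu$ for a kDPP. Define
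$$r_i(t,S)=\mu_t(i\in\mathcal C\mid S\subseteq\mathcal C)\ \text{ if } i\notin S,\qquad r_i(t,S)=0\ \text{ if } i\in S .$$

**Lemma 1.** *The process $(S_t)$ is a Markov birth process in which point $i$ is added at rate $r_i(t,S_{t-})$. We have*
$$r_i(t,S)\le\mu_t(i\in\mathcal C)\le\ell_i,\qquad \mathbb E\,r_i(t,S_t)=\ell_ie^{-t}.\tag{3}$$
*For $T\le\infty$, the set $S_T$ can be coupled inside a set that contains each $i$ independently with probability $1-\exp(-\int_0^T\mu_t(i\in\mathcal C)\,dt)$.*

*Proof.* Given the path up to time $t$, with $S_t=S$, the probability that $\mathcal C=A\supseteq S$ is proportional to $\mu(A)e^{-t|A\setminus S|}$. This is the law $\mu_t(\cdot\mid S\subseteq\mathcal C)$. The remaining waiting times are again standard exponential, which gives the rates. It also gives $\mathbb E\,r_i(t,S_t)=\Pr(i\in\mathcal C,\ E_i>t)=\ell_ie^{-t}$.

The first inequality in (3) is (1) for $\mu_t$. The second holds because leverage scores decrease with the ridge parameter.

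Finally, take independent Poisson clocks with intensities $\mu_t(i\in\mathcal C)$. When clock $i$ rings, add $i$ with probability $r_i(t,S_{t-})/\mu_t(i\in\mathcal C)$. This simulates the process, and $S_T$ contains only points whose clocks have rung. ∎

This already describes what the usual divide-and-conquer partition can do. Assign each point independently and uniformly to one of $m\ge2$ blocks $B_1,\dots,B_m$. Say that this partition *hosts* $\mu$ if it can be coupled with sets $\mathcal C_j\subseteq B_j$ that each have law $\mu$.

**Proposition 1.** *Let $\gamma_i=[\log(\mathbb I+K/\alpha)]_{ii}$. The uniform partition hosts $DPP(K/\alpha)$ if $\max_i\gamma_i\le\log\frac m{m-1}$, and only if $\frac1n\sum_i\gamma_i\le\log\frac m{m-1}$.*

*Proof.* Since $\int_0^\infty\frac{\lambda}{\lambda+\alpha e^t}\,dt=\log(1+\lambda/\alpha)$, we have $\int_0^\infty\mu_t(i\in\mathcal C)\,dt=\gamma_i$. The first condition says that $1-e^{-\gamma_i}\le1/m$. By Lemma 1 there is then a coupling $\mathcal C\subseteq B$, where $B$ has the law of one block. Draw $\mathcal C_j$ from the law of $\mathcal C$ given $B=B_j$.

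Conversely, $\mathcal C_1\subseteq B_1$ implies
$$(1-1/m)^n\le\mu(\emptyset)=\det(\mathbb I+K/\alpha)^{-1}=e^{-\sum_i\gamma_i}.\qquad∎$$

The domination used here extends the geometric mean bound of [LS03]. A version for groups is conjectured in [Lyo14]. Since $\gamma_i>\ell_i$, reaching (2) requires a partition that adapts to the samples.

### 2.3 Disjointness with high probability

For a random element $Z$ of a Hilbert space, write $\operatorname{Var}Z=\mathbb E\|Z-\mathbb EZ\|^2$.

**Theorem 2.** *Let $m\ge2$, $0<\varepsilon\le1/2$ and $T=\log(mn/\varepsilon)$. Suppose that*
$$6\,T\,m^{-1/3}\le\eta<1\qquad\text{and}\qquad m\ell\le1-\eta .$$
*Then there are sets $\mathcal C_1,\dots,\mathcal C_m$, each with law $\mu$, that are pairwise disjoint with probability at least $1-\varepsilon$. Moreover, for every Hilbert space valued function $F$,*
$$\operatorname{Var}\Big(\frac1m\sum_{j=1}^mF(\mathcal C_j)\Big)\le\frac{10\,T}{\eta m}\operatorname{Var}F(\mathcal C_1).\tag{4}$$

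The parameter $\rho$ does not appear here. The construction offers each point once, at a random time, to all members. Random arrival times with damped acceptance probabilities are also used in contention resolution [LeS18].

**Construction.** Put
$$a(t)=\Big(1-\frac\eta2\Big)e^{-t}+\frac{\eta}{4T}\quad(0\le t\le T),\qquad N=\Big\lfloor\frac{\eta m}{4T}\Big\rfloor .$$
The hypotheses give $T>1$, $m>216$, and
$$\max\Big\{m^{2/3},\frac{\eta m}{8T}\Big\}\le N\le m .$$
Also $\int_0^Ta\le1-\eta/4$. Draw independent arrival times $\tau=(\tau_1,\dots,\tau_n)$ with density $a$ on $[0,T]$, and set $\tau_i=\infty$ with the remaining probability $w\ge\eta/4$.

Member $j$ starts from $S^j_0=\emptyset$ and keeps track of $H_{ij}(t)=\int_0^tr_i(s,S^j_s)\,ds$. When point $i$ arrives at time $t\le T$, member $j$ accepts it with probability
$$p_{ij}=\frac{r_i(t,S^j_{t-})\,e^{-H_{ij}(t)}}{a(t)}\le\frac{4T}{\eta m}\le\frac1N .\tag{5}$$
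If $\sum_jp_{ij}\le1$, the acceptances are made mutually exclusive. Otherwise we say that $i$ *overflows*, and the members decide independently.

After time $T$, each member independently draws $\mathcal C_j$ from $\mu_T(\cdot\mid S^j_T\subseteq\mathcal C)$.

The probabilities (5) depend on the points that a member has accepted, but not on those it has declined. This keeps them small. The next lemma shows that the resulting law is nevertheless exact.

**Lemma 2.** *Each $\big((S^j_t)_{t\le T},\mathcal C_j\big)$ has the law of $\big((S_t)_{t\le T},\mathcal C\big)$.*

*Proof.* Given $\tau$ and the past of all members, member $j$ accepts with probability $p_{ij}$, which depends only on the arrival and on its own past. Viewed alone, it can therefore be simulated with independent uniform variables $V_i$, by accepting $i$ when $V_i\le p_{ij}$. We drop the index $j$.

Fix a path that adds $i_1,\dots,i_u$ at times $t_1<\dots<t_u\le T$. Along this path, the functions $g_i(t)=r_i(t,S_{t-})e^{-H_i(t)}$ are deterministic. The simulation produces this path exactly when two conditions hold:

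- each $i_v$ arrives at time $t_v$ and has $V_{i_v}\le g_{i_v}(t_v)/a(t_v)$;
- no other point has both $\tau_i\le T$ and $V_i\le g_i(\tau_i)/a(\tau_i)$.

The pairs $(\tau_i,V_i)$ are independent. An accepted point contributes the density $g_{i_v}(t_v)$, and it satisfies $H_{i_v}(t_v)=H_{i_v}(T)$. Any other point contributes the probability $1-\int_0^Tg_i=e^{-H_i(T)}$. Hence the path has density
$$\prod_{v=1}^ur_{i_v}(t_v,S_{t_v-})\ \exp\Big(-\sum_{i=1}^n\int_0^Tr_i(t,S_t)\,dt\Big).$$
This is the density of the birth process of Lemma 1. The final draw uses the conditional law of $\mathcal C$ given the path. ∎

The members depend on each other through the shared arrival times and through the exclusive decisions. Averages over the members still concentrate.

**Lemma 3.** *Let $Y$ be a $[0,1]$-valued function of a path, and let $Y_j$ be its value for member $j$. For $0<s\le1$ and $x\ge0$,*
$$\Pr\Big(\frac1m\sum_jY_j>x\Big)\le\exp\Big(-sN\big[(1-s)x-(1+s)\mathbb EY_1\big]\Big).$$

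*Proof.* We first condition on $\tau$. Let $\xi_1,\dots,\xi_m$ be the acceptance indicators at one arrival, with means $p_j$. For positive functions $g_j$ on $\{0,1\}$,
$$\mathbb E\prod_jg_j(\xi_j)\le\prod_j\big(\mathbb E\,g_j(\xi_j)^2\big)^{1/2}.\tag{6}$$
This is an elementary relative of the inequality for permutations in [CLL06]. It is clear for independent indicators. For exclusive indicators, normalize so that $g_j(0)=1$, and write $g_j(1)^2=1+u_j$. If the $u_j$ with $j\in J$ all have the same sign, then
$$\mathbb E\prod_{j\in J}g_j(\xi_j)^2=1+\sum_{j\in J}p_ju_j\le\prod_{j\in J}(1+p_ju_j).$$
The Cauchy–Schwarz inequality between the two sign classes gives (6).

The quantity $\mathbb E[e^{2\theta Y_j}\mid\tau,\text{past}]$ depends only on $\tau$ and on the past of member $j$. By (6), the product over $j$ of the square roots of these quantities is a supermartingale along the arrivals. Put $\psi=\mathbb E[Y_1\mid\tau]$ and $\theta=\frac12\log(1+2sN/m)$. We obtain
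$$\mathbb E\big[e^{\theta\sum_jY_j}\mid\tau\big]\le\mathbb E\big[e^{2\theta Y_1}\mid\tau\big]^{m/2}\le\big(1+(e^{2\theta}-1)\psi\big)^{m/2}\le e^{sN\psi}.\tag{7}$$

Next we average over $\tau$, using the blocking argument of [Hoe63]. In the simulation of Lemma 2, let $B=\{i:V_i\le1/N\}$. By (5), points outside $B$ are never accepted. Thus $Y_B(\tau)=\mathbb E[Y_1\mid B,\tau]$ depends on $\tau$ only through $(\tau_i)_{i\in B}$. The set $B$ is independent of $\tau$ and has the law of one block of a uniform partition $\pi=(B_1,\dots,B_N)$. Therefore
$$N\psi=\mathbb E_\pi\sum_{v=1}^NY_{B_v}(\tau),\tag{8}$$
and for fixed $\pi$ the summands are independent. Since $Z\mapsto\log\mathbb Ee^Z$ is convex,
$$\log\mathbb Ee^{sN\psi}\le\mathbb E_\pi\sum_v\log\mathbb E_\tau e^{sY_{B_v}}\le N(e^s-1)\,\mathbb EY_1\le sN(1+s)\,\mathbb EY_1 .$$
Finally, $m\theta\ge sN-s^2N^2/m\ge sN(1-s)$. Markov's inequality and (7) complete the proof. ∎

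*Proof of Theorem 2.* The laws are correct by Lemma 2. Let $\mathcal G$ be the event that no point overflows and that $\mathcal C_j=S_T^j$ for all $j$. On $\mathcal G$ the sets are disjoint.

Fix $i$ and $t$, and let $D_i(t)=\sum_jr_i(t,S^j_{t-})$. By (3), $Y=m\,r_i(t,S_{t-})$ lies in $[0,1]$ and has mean at most $(1-\eta)e^{-t}$. Apply Lemma 3 with $s=\eta/4$ and $x=a(t)$. Since $(1-s)(1-\eta/2)\ge(1+s)(1-\eta)$, the bracket in the lemma is at least $3\eta/(16T)$. Hence
$$\Pr\big(D_i(t)>a(t)\big)\le\exp\Big(-\frac{3\eta^3m}{512\,T^2}\Big)\le e^{-T}.$$
Given $\tau_i\ge t$, the history before time $t$ is independent of the value of $\tau_i$. Since $\Pr(\tau_i\ge t)\ge\eta/4$,
$$\Pr(i\text{ overflows})\le\int_0^Ta(t)\Pr\big(D_i(t)>a(t)\mid\tau_i\ge t\big)\,dt\le\frac4\eta\,e^{-T}.$$
The expected number of points added after time $T$ is $m\sum_i\ell_ie^{-T}\le ne^{-T}$. Thus $\Pr(\mathcal G^c)\le5ne^{-T}/\eta\le mne^{-T}=\varepsilon$.

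For (4), condition on $\tau$ and consider the Doob martingales of the $F(\mathcal C_j)$. At an arrival, their increments are $\Delta_j(\xi_j-p_j)$ with $\Delta_j$ predictable. For exclusive decisions, using $p_j\le1/2$, we have conditionally on the past
$$\operatorname{Var}\sum_j\Delta_j\xi_j\le\sum_jp_j\|\Delta_j\|^2\le2\sum_j\operatorname{Var}(\Delta_j\xi_j).$$
For independent decisions and for the final draws, the variances add. The expected conditional variance of the average is therefore at most $\frac2m\operatorname{Var}F(\mathcal C_1)$.

The conditional mean $\mathbb E[F(\mathcal C_1)\mid\tau]$ has the representation (8). By Jensen's inequality and independence, its variance is at most $\frac1N\operatorname{Var}F(\mathcal C_1)$. Since $2/m+1/N\le10T/(\eta m)$, this proves (4). ∎

**Remark 1 (Ensemble KRR).** For $DPP(K/\alpha)$, the expectation formula of [FSS20, MDK20] says that the zero-padded inverse of $K_{\mathcal{CC}}$ has mean $(K+\alpha\mathbb I)^{-1}$. Hence $f^\star_{\mathcal C}$ has the KRR estimator $f^\star$ as its mean, and $\mathbb E\|f^\star_{\mathcal C}\|^2_{\mathcal H}=y^\top(K+\alpha\mathbb I)^{-1}y$. The ensemble of Theorem 2 is thus unbiased, and (4) gives
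$$\mathbb E\|\bar f-f^\star\|_{\mathcal H}^2\le\frac{10\,T}{\eta m}\,\alpha\,\|(K+\alpha\mathbb I)^{-1}y\|_2^2 .$$

### 2.4 From high probability to exact disjointness

Conditioning on $\mathcal G$ would change the laws of the subsets. An exact packing must accommodate every subset with its correct frequency, including rare subsets that obstruct the other members. We build these mostly from the points that never arrive. The following lemma is proved by the induction method of [Tal95].

**Lemma 4.** *Let $\mathcal U$ be a nonempty family of subsets of $[n]$ that is closed under taking supersets. Let $d(W)$ be the least number of points that must be added to $W$ to obtain a member of $\mathcal U$. Suppose that $W$ and $Q$ contain each point independently with probabilities $w$ and $q$ respectively, where $0<eq\le w<1$. Then*
$$\mathbb E\,e^{d(W)}\le1/\Pr(Q\in\mathcal U).$$

*Proof.* The case $n=0$ is trivial. Let $\mathcal U_0\subseteq\mathcal U_1$ be the sections of $\mathcal U$ without and with the point $n$. Let $d_0,d_1$ be their distance functions, and let $u_0\le u_1$ be their probabilities under $Q\setminus\{n\}$. We have $d=d_1$ if $n\in W$, and $d\le\min\{d_0,1+d_1\}$ otherwise. With $x=u_0/u_1$, induction gives
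$$\mathbb Ee^{d(W)}\,\Pr(Q\in\mathcal U)\le\big(w+(1-w)\min\{1/x,e\}\big)\big(q+(1-q)x\big).$$
The right side increases on $[0,1/e]$. On $[1/e,1]$ it equals
$$1+(1-x)\big[q(1-w)/x-w(1-q)\big].$$
This is at most $1$, because $q/x\le w$ and $1-w\le1-q$. ∎

*Proof of Theorem 1.* Put $T=12\log(mn\rho)$ and $\eta=6Tm^{-1/3}$. The hypothesis reads $m\ell\le1-2\eta$. It forces $\eta<1/2$, and so $m>10^5$. Since $\eta\ge1/m$, we also have $(m+1)\ell\le1-\eta$.

Run the construction of Section 2.3 with $m+1$ members and these values of $T$ and $\eta$. It satisfies
$$\Pr(\mathcal G^c)\le\varepsilon:=(m+1)ne^{-T}\le2m^{-11}\rho^{-12},\qquad N\ge m^{2/3}.$$

*Step 1: a separating function.* Let $\Omega$ be the support of $\mu$. Disjoint $m$-tuples in $\Omega$ exist: take empty sets for a DPP, and note that $mk=m\sum_i\ell_i\le n$ for a kDPP. Consider the convex hull of the measures $\frac1m\sum_j\delta_{A_j}$ over all such tuples. If it contains $\mu$, a uniformly random reordering of the corresponding random tuple is a packing.

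Suppose that it does not. By separation, there is a function $\varphi:\Omega\to\mathbb R$ with $\mathbb E_\mu\varphi=0$ and $\mathbb E_\mu|\varphi|=1$ such that
$$\sum_{j=1}^m\varphi(A_j)<0\qquad\text{for all pairwise disjoint }A_1,\dots,A_m\in\Omega.\tag{9}$$

*Step 2: the cost of repairing a set.* A *move* deletes one point in the DPP case, and exchanges one point for another in the kDPP case. For $A'\in\Omega$, the sets that reach $A'$ in at most one move have total mass at most $\rho\,\mu(A')$.

For a DPP, this follows from Fischer's inequality, which gives $\mu(A'\cup\{i\})\le\mu(A')K_{ii}/\alpha$. For a kDPP, there are at most $n^2$ exchanges. Each changes the determinant by a factor at most $\lambda_1/\lambda_n$, because scalar Schur complements in principal submatrices of $K$ lie in $[\lambda_n,\lambda_1]$.

By iteration, the sets that reach a family $\mathcal N$ in at most $h$ moves have mass at most $\rho^h\mu(\mathcal N)$.

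*Step 3: the upper tail of $\varphi$.* We claim that
$$\mu(\varphi\ge z)\le(R/z)^2\quad\text{for all }z>0,\qquad\text{where } R=3m^2\rho^6.\tag{10}$$
Suppose that $\beta=\mu(\varphi\ge z)>0$. Let $\mathcal U$ consist of all supersets of the sets with $\varphi\ge z$.

By Lemma 1, $S_T$ can be coupled inside a set $Q$ with independent inclusion probabilities $q=T/m$. Given $\mathcal C$, we have $S_T=\mathcal C$ with probability at least $1-ne^{-T}\ge1/2$. Hence $\Pr(Q\in\mathcal U)\ge\beta/2$. The set $W=\{i:\tau_i=\infty\}$ has independent inclusion probabilities $w\ge\eta/4\ge eq$. Lemma 4 gives $\mathbb Ee^{d(W)}\le2/\beta$.

Choose, as a function of $W$, a set $A\in\Omega$ with $\varphi(A)\ge z$ and $|A\setminus W|=d(W)$. Put $b=m^{1/3}$. Given $\tau$, only $d(W)$ points of $A$ ever arrive, and member $j$ accepts each with conditional probability at most $1/N\le b^{-2}$. By Jensen's inequality,
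$$\mathbb E\,b^{|S_T^j\cap A|}\le\mathbb E\,e^{d(W)/b}\le(2/\beta)^{1/b}.$$
Let $h=6+b^{-1}\log(2/\beta)$. Since $b\ge e$, Markov's inequality gives $\Pr(|S_T^j\cap A|>h)\le m^{-2}$. So with probability at least $1-\varepsilon-1/m\ge1/2$, the event $\mathcal G$ holds and $|\mathcal C_j\cap A|\le h$ for $j=2,\dots,m$.

On this event, remove the points of $A$ from $\mathcal C_2,\dots,\mathcal C_m$. For a kDPP, replace them by distinct points outside $A\cup\mathcal C_2\cup\dots\cup\mathcal C_m$. There are enough of these because $mk\le n$. Together with $A$, the repaired sets form a disjoint $m$-tuple in $\Omega$.

By (9), one repaired set lies in $\mathcal N=\{\varphi\le-z/m\}$. Thus some $\mathcal C_j$ reaches $\mathcal N$ in at most $h$ moves. Each $\mathcal C_j$ has law $\mu$, and $\mu(\mathcal N)\le m/z$. Step 2 and a union bound give $1/2\le m^2\rho^h/z$. Since $b^{-1}\log\rho\le1/2$,
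$$z\le2m^2\rho^6(2/\beta)^{(\log\rho)/b}\le2m^2\rho^6\sqrt{2/\beta}\le R/\sqrt\beta .$$
This proves (10).

*Step 4: the spare member.* For $j=1,\dots,m+1$, let $Z_j=\sum_{j'\ne j}\varphi(\mathcal C_{j'})$. Each $Z_j$ has mean zero, and by (9) it is negative on $\mathcal G$. Using (10),
$$\mathbb E|Z_j|=2\,\mathbb EZ_j^+\le2\sum_{j'\ne j}\mathbb E\big[\varphi(\mathcal C_{j'})^+\,1_{\mathcal G^c}\big]\le2m\int_0^\infty\min\{\varepsilon,R^2/z^2\}\,dz=4mR\sqrt\varepsilon .$$
On the other hand,
$$m\,\varphi(\mathcal C_1)=\sum_{j=2}^{m+1}Z_j-(m-1)Z_1 .$$
Therefore
$$1=\mathbb E|\varphi(\mathcal C_1)|\le8mR\sqrt\varepsilon\le34\,m^{-5/2}<1 .$$
This contradiction shows that an $m$-packing exists. ∎

## 3 Examples

**Equispaced data.** Take $n$ equispaced points on a circle, with a Gaussian or Laplace kernel. Then $K$ is circulant with unit diagonal, so $\ell_i=d_{\rm eff}/n$ and $\rho=1+n/\alpha$ for the DPP. If $\alpha\ge n^{-O(1)}$ and $n/d_{\rm eff}\gg\log^3n$, Theorem 1 gives
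$$m^\star\sim n/d_{\rm eff}.$$
Thus all but an expected $o(1)$ fraction of the data can be divided into exact DPP samples. In the same way, $m^\star\sim n/k$ for the kDPP when $n/k\gg\log^3(n\lambda_1/\lambda_n)$.

For these data the two conditions of Proposition 1 coincide. A uniform partition hosts at most $1+n/\log\det(\mathbb I+K/\alpha)$ samples. An eigenvalue $\lambda\gg\alpha$ contributes about $1$ to $d_{\rm eff}$, but about $\log(\lambda/\alpha)$ to the log-determinant. Theorem 1 removes this loss.

**Spanning trees.** The uniform spanning tree of a connected graph is $kDPP(\Pi)$, where $\Pi$ is the transfer current projection and $k$ is its rank [BP93]. Its inclusion probabilities are the effective resistances of the $n$ edges. If the largest of these satisfies $\ell\log^3n\to0$, Theorem 2 gives $(1-o(1))/\ell$ uniform spanning trees that are edge-disjoint with high probability.

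Spanning trees also show that small leverage scores alone do not suffice.

**Proposition 2.** *For every integer $d\ge4$, and for both DPPs and kDPPs, there are examples with $K\succ0$ and $\ell\le3/d$ of each of the following kinds:*

1. *$n\le d^2$ and $m^\star=1$;*
2. *$n\le d^{d+1}$, and two samples intersect with probability greater than $1/2$ under every coupling.*

*Proof.* Let $\Pi$ be the direct sum of $u$ copies of the transfer current projection of the complete graph on $d$ vertices. Its diagonal entries equal $2/d$. Put $K=\Pi+\delta^2(\mathbb I-\Pi)$, $\alpha=\delta$ and $k=\operatorname{rank}\Pi$. As $\delta\to0$, both processes converge to $u$ independent uniform spanning trees.

By Cayley's formula, such a tree is the star at a given vertex with probability $d^{2-d}$. This star meets every spanning tree of its graph. So in the limit, two samples intersect with probability at least $1-(1-d^{2-d})^u$ under every coupling. This bound is positive for $u=1$, and at least $1-e^{-d}$ for $u=d^{d-1}$.

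The inclusion probabilities and the least intersection probability are continuous in total variation. A small $\delta>0$ therefore gives both examples. ∎

**Remark 2.** The first example shows that $\rho$ cannot be dropped from Theorem 1. The second shows that the threshold on $1/\ell$ in Theorem 2 must be at least of order $\log n/\log\log n$, whereas our proof requires order $\log^3n$. The optimal threshold remains open. The coupling of Theorem 2 is explicit. Theorem 1 is an existence result, and we do not obtain an efficient sampler or the variance bound (4) for the exact packing.
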